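\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\BCE}{\mathrm{BCE}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vect}{vec}

\title{Hard Clustering with Gromov-Wasserstein\\ beyond the Quadratic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semi-relaxed Gromov-Wasserstein barycenter of an affinity matrix is known to admit a hard clustering as optimal plan when the loss is quadratic and the matrix is conditionally semidefinite. We prove the same conclusion for the Kullback-Leibler loss, whenever the symmetric part of the affinity is positive semidefinite or has a single positive eigenvalue. This spectral condition is the weakest one that is stable under coarsening and rescaling. Among $\beta$-divergences, the conclusion holds for all positive semidefinite affinities exactly when $\beta\ge1$, and for all affinities of negative type exactly when $\beta\le2$. For the quadratic loss, we remove every assumption on the antisymmetric part, and we allow any embedding dimension for positive semidefinite inputs. As a corollary, hard pairwise clusters maximize mutual information for Gram matrices, which answers a question of Geiger and Amjad.
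\end{abstract}

\section{Introduction}

A dataset of $N$ samples, described by an affinity matrix, can be summarized by $n$ prototypes together with their own affinities. Van Assel, Vincent-Cuaz, Vayer, Flamary and Courty \cite{source} learn such a summary by minimizing a semi-relaxed Gromov-Wasserstein (srGW) objective, which lets them combine clustering with dimensionality reduction (DR). A transport plan may spread one sample over several prototypes. Their main theorem states that spreading brings no gain for the quadratic loss, under a convexity condition on the affinity. Neighbor embedding methods, including the one behind their visualizations, rely instead on the Kullback-Leibler (KL) divergence or the cross-entropy. For these losses, no comparable guarantee appears to be known. In information theory, a special case was left open in 2016 \cite{geiger}.

\textbf{Contributions.} Theorem~\ref{thm:main} shows that hard clusterings are optimal for the KL divergence, the binary cross-entropy and a range of $\beta$-divergences. Its quadratic case is strictly more general than the theorem of \cite{source}. The proof in \cite{source} rests on concavity of the objective, and concavity is false for KL. We show that it survives in the directions that move one sample between two prototypes. This is enough to round any plan to a hard clustering at no cost. Theorems~\ref{thm:matrices} and~\ref{thm:beta} are converses, for the conditions on the matrix and on the loss respectively. These three results are stated in Section~\ref{sec:main}. Section~\ref{sec:consequences} treats low-dimensional prototypes and mutual information, and Section~\ref{sec:examples} gives examples. The proofs are in the appendices.

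\section{Hard Clustering via Bregman Graph Matching}\label{sec:main}

\textbf{Inner losses.} We use Bregman losses $L(x,y)=\phi(x)-\phi(y)-\phi'(y)(x-y)$, with the following generators.
\begin{center}
\begin{tabular}{|c||c|c|}\hline
Loss & Generator & Domain\\ \hline\hline
$L_2(x,y)=(x-y)^2$ & $\phi(x)=x^2$ & $\R$\\ \hline
$L_{\KL}(x,y)=x\log(x/y)-x+y$ & $\phi(x)=x\log x$ & $[0,\infty)$\\ \hline
$L_{\BCE}(x,y)=L_{\KL}(x,y)+L_{\KL}(1-x,1-y)$ & $\phi(x)=x\log x+(1-x)\log(1-x)$ & $[0,1]$\\ \hline
$\beta$-divergence $D_\beta$, $\beta\in\R$ & $\phi''(x)=x^{\beta-2}$ & $(0,\infty)$\\ \hline
\end{tabular}
\end{center}
By convention $0\log0=0$, $L_{\KL}(0,y)=y$, and $L_{\KL}(x,0)=\infty$ for $x>0$. Note that $D_2=L_2/2$, that $D_1=L_{\KL}$, and that $D_0$ is the Itakura-Saito divergence.

\textbf{Semi-relaxed barycenters.} Let $C\in\R^{N\times N}$ have entries in the domain of $L$. Let $h$ belong to $\Sigma_N^*$, the set of probability vectors with positive entries. The admissible plans form the polytope $\U_n(h)=\{T\in\R_+^{N\times n}: T\one=h\}$. The srGW barycenter problem \cite{srgw,source} is
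\begin{equation}\label{eq:srgwb}\tag{srGWB}
\min_{T\in\U_n(h)}\F(T),\qquad \F(T)=\min_{\overline C}\E_L(C,\overline C,T),\qquad
\E_L(C,\overline C,T)=\sum_{i,j,k,l}L(C_{ij},\overline C_{kl})T_{ik}T_{jl}.
\end{equation}
Here $\overline C$ ranges over the $n\times n$ matrices with entries in the domain, and $\infty\cdot0=0$. A plan is \emph{hard}, or a scaled membership matrix, if it has one nonzero entry in each row. We call $C$ \emph{$L$-tight} if \eqref{eq:srgwb} has a hard solution for every $h\in\Sigma_N^*$ and every $n\geq 1$.

A symmetric matrix $S$ is conditionally positive semidefinite (CPD) if $u^\top Su\ge0$ for all $u\perp\one$. It is conditionally negative semidefinite (CND), or of negative type, if $-S$ is CPD. We abbreviate positive semidefinite as PSD and write $J=\one\one^\top$.

Theorem~1 of \cite{source} says that $C$ is $L_2$-tight if
\begin{equation}\label{eq:old}
g(U)=\vect(U)^\top(C\otimes C)\vect(U)\quad\text{is convex on the couplings of $h$ with itself.}
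\end{equation}
The journal version \cite{distr} states this for CPD and CND matrices, again with $L=L_2$.

The edges of $\U_n(h)$ are parallel to the matrices $e_i(e_k-e_l)^\top$. A function is \emph{edge-concave} if it is concave on every segment of $\U_n(h)$ parallel to one of them. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $C\in\R^{N\times N}$ and $S=(C+C^\top)/2$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $L=L_2$, and $S$ is CPD or CND.
\item[(b)] $L=L_{\KL}$, $C$ has nonnegative entries, and $S$ is PSD or has at most one positive eigenvalue.
\item[(c)] $L=L_{\BCE}$, $C$ has entries in $[0,1]$, and $S$ is PSD.
\item[(d)] $L=D_\beta$, $C$ is symmetric with positive entries, and either $C$ is PSD and $\beta\ge1$, or $C$ is CND and $\beta\le2$.
\end{enumerate}
Then $\F$ is edge-concave on $\U_n(h)$ for all $h\in\Sigma_N^*$ and $n\ge1$. Every plan $T$ can be turned into a hard plan $T'$ with $\F(T')\le\F(T)$ by at most $N(n-1)$ moves parallel to edges. In particular, $C$ is $L$-tight.
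\end{theorem}

Condition \eqref{eq:old} implies (a), and the converse fails (Section~\ref{sec:examples}). Case (b) contains all PSD kernels with nonnegative entries. It also contains all nonnegative CND matrices, such as Euclidean and squared Euclidean distance matrices. For a symmetric doubly stochastic matrix, (b) is the same as being CPD or CND. The symmetric entropic affinities in the experiments of \cite{distr} are doubly stochastic and were observed there to be CPD.

\textbf{Sharpness.} An individual matrix can be tight by accident, so the natural converse concerns classes of matrices. The condition in (b) is preserved by $C\mapsto W^\top CW$ for any $W$ with nonnegative entries. This operation includes subsampling, soft coarsening and degree normalization. The condition in (a) is preserved when the columns of $W$ also sum to one. It is preserved as well by adding $z\one^\top+\one z^\top$, as in kernel centering. No larger class of tight symmetric matrices has these invariances.

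\begin{theorem}\label{thm:matrices}
Let $C\in\R^{N\times N}$ be symmetric.
\begin{enumerate}
\item[(a)] $C$ is CPD or CND if and only if $W^\top CW+z\one^\top+\one z^\top$ is $L_2$-tight for all $m\ge1$, all $z\in\R^m$ and all $W\in\R_+^{N\times m}$ whose columns sum to one.
\item[(b)] Suppose that $C$ has nonnegative entries. Then $C$ is PSD or has at most one positive eigenvalue if and only if $W^\top CW$ is $L_{\KL}$-tight for all $m\ge1$ and all $W\in\R_+^{N\times m}$.
\end{enumerate}
\end{theorem}

The ranges of $\beta$ are also exact. In particular, KL is the endpoint for PSD kernels.

\begin{theorem}\label{thm:beta}
Among symmetric matrices with positive entries,
\begin{enumerate}
\item[(a)] all PSD matrices are $D_\beta$-tight if and only if $\beta\ge1$;
\item[(b)] all CND matrices are $D_\beta$-tight if and only if $\beta\le2$;
\item[(c)] for every $\beta<2$, some CPD matrix is not $D_\beta$-tight.
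\end{enumerate}
\end{theorem}

By (b) and (c), the hypothesis of \cite{source,distr} is sufficient only for $\beta=2$. The change of hypothesis in Theorem~\ref{thm:main}(b) is therefore unavoidable.

\section{Consequences for Dimensionality Reduction and Pairwise Clustering}\label{sec:consequences}

\textbf{Low-dimensional prototypes.} In the GW-PCA model of \cite{source}, the barycenter is constrained to equal $ZZ^\top$ with $Z\in\R^{n\times d}$. For PSD inputs, their theorem applies when $d\ge n$, and they expect nearly hard plans for smaller $d$. In fact a hard plan is optimal in every dimension.

\begin{proposition}\label{prop:pca}
If $C+C^\top$ is PSD, then for all $h$, $n$ and $d$ the function $T\mapsto\min_{Z\in\R^{n\times d}}\E_{L_2}(C,ZZ^\top,T)$ is concave on $\U_n(h)$. It is minimized by a hard plan.
\end{proposition}

Edge-concavity is preserved by nonnegative combinations. The feature term of the fused model in \cite{source} is an infimum of linear functions of $T$, so it is concave. Theorem~\ref{thm:main} and Proposition~\ref{prop:pca} therefore remain true after adding this term with any nonnegative weight, or after adding any concave penalty on the cluster sizes. They also apply to several views that share one plan, each with its own loss and barycenter.

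\textbf{Mutual information.} Let $(X,X')$ have joint law $P$ on $\{1,\dots,N\}^2$. Pass $X$ and $X'$ independently through the same $N\times n$ stochastic matrix $K$, and call the outputs $Y$ and $Y'$. Pairwise clustering and Markov chain aggregation seek the $K$ that maximizes $I(Y;Y')$. Geiger and Amjad \cite{geiger} showed that a deterministic $K$ can be suboptimal. They proved that it is optimal when $P$ is diagonal or an exact block model. For Gram matrices and for $P_{ij}\propto e^{-\sigma\|x_i-x_j\|}$, they reported numerical evidence and left the question open \cite[Sections VI-C and VI-D]{geiger}.

\begin{corollary}\label{cor:mi}
Suppose that $X$ and $X'$ have the same law, and that $P+P^\top$ is PSD or has one positive eigenvalue. Then for every $n$, a deterministic $K$ maximizes $I(Y;Y')$. This covers Gram matrices and the Euclidean kernels $P_{ij}\propto e^{-\sigma\|x_i-x_j\|}$ with $\sigma>0$. It also covers two consecutive states of any stationary Markov chain, reversible or not, whose holding probabilities are at least $1/2$.
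\end{corollary}

\textbf{Computation.} The rounding in Theorem~\ref{thm:main} picks two positive entries of a row and moves their total mass to the better of the two prototypes. If $CT$, $C^\top T$, $T^\top CT$ and $T^\top\one$ are stored, formula \eqref{eq:reduced} below allows each move to be evaluated and performed in $O(N+n)$ operations. The whole rounding costs $O(nN^2+n^2N)$, the same order as one update of the solver in \cite{source}.

\textbf{Related work.} The closest results are those of \cite{source,distr} and \cite{geiger}, described above. Chen et al.\ \cite{chen} relate the quadratic problem, restricted to hard plans, to kernel K-means. Beier and Eckstein \cite{beier} study the quadratic problem on general measure spaces and obtain Monge maps for the scalar product. Dufour et al.\ \cite{dufour} round srGW plans for networks with an additive error $O(1/N)$. Queric et al.\ \cite{queric} use Bregman and likelihood losses for block models and prove asymptotic consistency. Our statements are exact at every sample size. Deterministic solutions for embeddings into a continuous space, with no bound on the number of prototypes, are studied in \cite{clark,murray}. The use of concavity along edges is classical \cite{tardella}, and our rounding is an instance of pipage rounding \cite{pipage}. The main new step is the proof of edge-concavity for KL (Lemma~\ref{lem:key}).

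\section{Examples}\label{sec:examples}

\textbf{Is case (a) more general than \eqref{eq:old}?} The coupling $hh^\top$ has positive entries, so \eqref{eq:old} means that $g(U)\ge0$ whenever $U\one=U^\top\one=0$. For $u,v\perp\one$ this gives
\[
0\le g(uv^\top)=(u^\top Su)(v^\top Sv).
\]
Hence $S$ is CPD or CND, and \eqref{eq:old} implies (a).

Now let $C$ be the adjacency matrix of the directed $3$-cycle. As for every tournament, $S=(J-I)/2$ is CND, so (a) holds. On $\one^\perp$, the matrix $C$ is a rotation by $2\pi/3$. For an orthonormal basis $u,v$ of this plane,
\[
g(uv^\top+vu^\top)=2(u^\top Cu)(v^\top Cv)+2(u^\top Cv)(v^\top Cu)=\tfrac12-\tfrac32<0.
\]
So \eqref{eq:old} fails.

\textbf{Is the KL objective concave?} It is not, even for $C=I_3$ and within a single row. Take $h$ uniform and
\[
T(t)=\frac13\begin{pmatrix}t&t&1-2t\\ 1/2&0&1/2\\ 0&1/2&1/2\end{pmatrix}.
\]
The entries $(1,2)$ and $(2,1)$ of $T^\top CT$ equal $t^2/9$, and the others are positive at $t=0$. By \eqref{eq:reduced}, $\F(T(t))$ is the sum of $-\frac49t^2\log t$ and a function that is smooth near $0$. Its second derivative tends to $+\infty$ as $t\downarrow0$.

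\section{Concluding Remarks}

Hard clusterings solve the srGW barycenter problem for the KL loss as well as for the quadratic loss, under spectral conditions that are optimal in the sense of Theorem~\ref{thm:matrices}. Our KL results concern an unconstrained barycenter. They do not cover a barycenter parametrized by a normalized Gaussian or Student kernel on low-dimensional points. We also leave open which exponents $\beta>2$ make all positive CPD matrices tight.

\appendix

\section{Eliminating the Barycenter}\label{app:reduced}

For $T\in\U_n(h)$, let $T_k$ be its $k$th column and let $q_k=\one^\top T_k$. For nonzero columns, set
\[
p_k=T_k/q_k,\qquad B_{kl}=p_k^\top Cp_l .
\]
Each $p_k$ is a probability vector, so $B_{kl}$ is an average of entries of $C$. As in \cite{source}, we start by minimizing over $\overline C$. The optimality of averages for Bregman losses is standard \cite{banerjee,peyre}.

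\begin{lemma}\label{lem:reduced}
We have
\begin{equation}\label{eq:reduced}
\F(T)=\sum_{i,j}h_ih_j\phi(C_{ij})-f_C(T),\qquad\text{where}\quad f_C(T)=\sum_{k,l:\ q_kq_l>0}q_kq_l\,\phi(B_{kl}).
\end{equation}
The function $f_C(T)$ is jointly continuous in $(C,T)$.
\end{lemma}

\begin{proof}
A pair $(k,l)$ with $q_kq_l=0$ contributes nothing to $\E_L$. For the other pairs,
\[
\sum_{i,j}L(C_{ij},y)T_{ik}T_{jl}=\sum_{i,j}\phi(C_{ij})T_{ik}T_{jl}-q_kq_l\phi(B_{kl})+q_kq_lL(B_{kl},y).
\]
For $y$ in the interior of the domain, this follows by expanding $L$. If $y$ is an endpoint, both sides vanish when $B_{kl}=y$, and both are infinite otherwise. The right side is minimal at $y=B_{kl}$, and summing over $(k,l)$ gives \eqref{eq:reduced}. Each term of $f_C$ is continuous where $q_kq_l>0$. It tends to zero with $q_kq_l$, because $\phi$ is bounded on compact subsets of its domain.
\end{proof}

We write $f$ for $f_C$ when $C$ is clear. Adding an affine function to $\phi$ changes $f$ by a constant. Our goal is to show that $f$ is \emph{edge-convex}, meaning that $-f$ is edge-concave. It suffices to check this on segments of plans with positive entries. Indeed, the map $T\mapsto(1-\varepsilon)T+\varepsilon h\one^\top/n$ sends any segment to a parallel segment of such plans, and $f$ is continuous. The same remark applies to convexity.

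\begin{lemma}\label{lem:derivatives}
Suppose that the entries of $C$ lie in the interior of the domain and that $T$ has no zero column. Fix $i$ and $k\ne l$, and put $v=e_k-e_l$ and $c=C_{ii}$. Let dots denote derivatives at $t=0$ along $T+te_iv^\top$. Then
\begin{equation}\label{eq:second}
\ddot f=-2\sum_{r,s}v_rv_sL(c,B_{rs})+\sum_{r,s}q_rq_s\,\phi''(B_{rs})\,\dot B_{rs}^2 .
\end{equation}
If $C$ is symmetric and $a_r=(Cp_r)_i$, then also
\begin{equation}\label{eq:first}
\dot f=-2\sum_{r,s}v_rq_sL(a_s,B_{rs}),\qquad
\dot B_{rs}=\frac{v_r}{q_r}(a_s-B_{rs})+\frac{v_s}{q_s}(a_r-B_{rs}).
\end{equation}
\end{lemma}

\begin{proof}
Fix $(r,s)$ and write $Q=q_rq_s$, $M=T_r^\top CT_s$ and $B=M/Q$. Since $Q\dot B=\dot M-B\dot Q$, the first two derivatives of $Q\phi(B)$ are
\[
\dot Q\big(\phi(B)-B\phi'(B)\big)+\dot M\phi'(B)
\quad\text{and}\quad
\ddot Q\big(\phi(B)-B\phi'(B)\big)+\ddot M\phi'(B)+Q\phi''(B)\dot B^2 .
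\]
Here $\ddot Q=2v_rv_s$ and $\ddot M=2cv_rv_s$. The second derivative is therefore
\[
2v_rv_s\big(\phi(c)-L(c,B)\big)+Q\phi''(B)\dot B^2.
\]
Summing over $(r,s)$ and using $\sum_rv_r=0$ gives \eqref{eq:second}.

For symmetric $C$ we have $\dot Q=v_rq_s+v_sq_r$ and $\dot M=v_rq_sa_s+v_sq_ra_r$. Hence
\[
\dot f=2\sum_{r,s}v_rq_s\big(\phi(a_s)-L(a_s,B_{rs})\big),
\]
and the terms $\phi(a_s)$ cancel in the sum over $r$. The formula for $\dot B_{rs}$ follows from $\dot p_r=v_r(e_i-p_r)/q_r$.
\end{proof}

\section{The Semi-relaxed Barycenter as an Edge-concave Problem}\label{app:main}

This appendix proves Theorem~\ref{thm:main}. We first explain why edge-concavity suffices, and then reduce to symmetric matrices.

\begin{lemma}\label{lem:round}
Let $\Phi$ be edge-concave on $\U_n(h)$. From any $T$, at most $N(n-1)$ moves parallel to edges lead to a hard plan $T'$ with $\Phi(T')\le\Phi(T)$. In particular, some hard plan minimizes $\Phi$.
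\end{lemma}

\begin{proof}
Suppose that $T_{ik},T_{il}>0$ with $k\neq l$. The function $t\mapsto\Phi(T+te_i(e_k-e_l)^\top)$ is concave on $[-T_{ik},T_{il}]$. Its value at one of the two endpoints is thus at most $\Phi(T)$. Moving to that endpoint lowers the number of positive entries by one. This number starts at most at $Nn$, and the process stops when it equals $N$. Finally, there are only finitely many hard plans, so the best of them is a minimizer.
\end{proof}

\begin{lemma}\label{lem:sym}
In the setting of Lemma~\ref{lem:derivatives}, let $L$ be $L_2$ or $L_{\KL}$, and let $S=(C+C^\top)/2$. Then $\ddot f_C\ge\ddot f_S$.
\end{lemma}

\begin{proof}
Replacing $C$ by $S$ keeps $c$ and replaces $B$ and $\dot B$ by their symmetric parts. The first term of \eqref{eq:second} is
\[
-2L(c,B_{kk})-2L(c,B_{ll})+2L(c,B_{kl})+2L(c,B_{lk}).
\]
It does not increase, because $L(c,\cdot)$ is convex. The function $(y,z)\mapsto\phi''(y)z^2$ is $2z^2$ or $z^2/y$, and both are jointly convex. Pairing $(r,s)$ with $(s,r)$ shows that the second term does not increase either.
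\end{proof}

\paragraph{The KL loss on PSD matrices.} The next lemma is the core of the proof. We bound $\ddot f$ in terms of the Gram matrix of three vectors, which represent the moving sample and the two prototypes. The bound then splits into two binary quadratic forms.

\begin{lemma}\label{lem:key}
In the setting of Lemma~\ref{lem:derivatives}, let $L=L_{\KL}$ and let $C$ be symmetric and PSD with positive entries. Then $\ddot f\ge0$.
\end{lemma}

\begin{proof}
Relabel so that $(k,l)=(1,2)$. Write $b_1=B_{11}$, $b_2=B_{22}$ and $\rho=B_{12}$, all of which are positive. In the second sum of \eqref{eq:second}, every term is nonnegative, and we keep only those with $r,s\in\{1,2\}$. Using \eqref{eq:first}, we get
\begin{equation}\label{eq:three}
\frac{\ddot f}2\ \ge\ c\log\frac{b_1b_2}{\rho^2}-(b_1+b_2-2\rho)+2\sum_{r=1}^2\frac{(a_r-b_r)^2}{b_r}
+\frac{q_1q_2}{\rho}\Big(\frac{a_2-\rho}{q_1}-\frac{a_1-\rho}{q_2}\Big)^2 .
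\end{equation}
For $r=1,2$, define
\[
y_r=\sqrt{b_r},\qquad x_r=\frac{a_r}{y_r},\qquad u_r=\frac{C^{1/2}p_r}{y_r},\qquad\text{and let}\quad \kappa=\frac{\rho}{y_1y_2}.
\]
The $u_r$ are unit vectors with inner product $\kappa$, so $0<\kappa\le1$. Put $x_\pm=(x_1\pm x_2)/\sqrt2$, and define $y_\pm$ and $u_\pm$ in the same way. We now treat the four terms of \eqref{eq:three}.

\emph{First term.} The vectors $u_+$ and $u_-$ are orthogonal, with squared norms $1+\kappa$ and $1-\kappa$. The vector $C^{1/2}e_i$ has squared norm $c$, and its inner product with $u_\pm$ is $x_\pm$. Bessel's inequality gives
\[
(1-\kappa)\,c\ \ge\ \frac{1-\kappa}{1+\kappa}\,x_+^2+x_-^2 .
\]
This remains true for $\kappa=1$, since then $u_-=0$ and $x_-=0$. Moreover,
\[
\log\frac1\kappa=2\operatorname{artanh}\frac{1-\kappa}{1+\kappa}\ge\frac{2(1-\kappa)}{1+\kappa}.
\]
As $4/(1+\kappa)\ge2$, it follows that
\begin{equation}\label{eq:t1}
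c\log\frac{b_1b_2}{\rho^2}=2c\log\frac1\kappa\ \ge\ \frac{4(1-\kappa)}{(1+\kappa)^2}\,x_+^2+2x_-^2 .
\end{equation}

\emph{Second and third terms.} We have the identities
\begin{equation}\label{eq:t23}
b_1+b_2-2\rho=(1-\kappa)y_+^2+(1+\kappa)y_-^2,\qquad
\sum_{r=1}^2\frac{(a_r-b_r)^2}{b_r}=(x_+-y_+)^2+(x_--y_-)^2 .
\end{equation}

\emph{Fourth term.} Let $\Pi=(x_1-\kappa y_2)(x_2-\kappa y_1)$, so that $(a_1-\rho)(a_2-\rho)/\rho=\Pi/\kappa$. Since $(\lambda-\mu)^2\ge\max\{0,-4\lambda\mu\}$ for all real $\lambda,\mu$, the fourth term is at least
\begin{equation}\label{eq:t4}
\max\{0,-4\Pi/\kappa\}\ \ge\ -2\Pi\ =\ -(x_+-\kappa y_+)^2+(x_-+\kappa y_-)^2 .
\end{equation}

Inserting \eqref{eq:t1}, \eqref{eq:t23} and \eqref{eq:t4} into \eqref{eq:three} yields $\ddot f/2\ge Q_++Q_-$, where
\begin{align*}
Q_+&=\Big(1+\frac{4(1-\kappa)}{(1+\kappa)^2}\Big)x_+^2-2(2-\kappa)\,x_+y_++(1+\kappa-\kappa^2)\,y_+^2,\\
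Q_-&=5x_-^2-2(2-\kappa)\,x_-y_-+(1-\kappa+\kappa^2)\,y_-^2 .
\end{align*}
Both forms have a positive leading coefficient. The determinant of $Q_-$ is
\[
5(1-\kappa+\kappa^2)-(2-\kappa)^2=1-\kappa+4\kappa^2>0 .
\]
Since $(1+\kappa-\kappa^2)-(2-\kappa)^2=-(1-\kappa)(3-2\kappa)$, the determinant of $Q_+$ is
\[
\frac{1-\kappa}{(1+\kappa)^2}\Big[4(1+\kappa-\kappa^2)-(3-2\kappa)(1+\kappa)^2\Big]
=\frac{(1-\kappa)^3(1+2\kappa)}{(1+\kappa)^2}\ \ge\ 0 .
\]
So both forms are nonnegative, and $\ddot f\ge0$.
\end{proof}

\paragraph{Cases that follow from entrywise positivity.} Write $\psi[G]$ for the matrix with entries $\psi(G_{rs})$. We use two classical theorems.
\begin{itemize}
\item Schoenberg's theorem \cite[Chapter 3, Theorem 2.2]{bcr}: if $G$ is symmetric and CND, then $(e^{-tG_{rs}})_{rs}$ is PSD for all $t>0$.
\item The FitzGerald-Horn theorem \cite{fh}: if $G$ is an $m\times m$ PSD matrix with positive entries, $m\ge2$, and $\beta\ge m-2$, then $(G_{rs}^\beta)_{rs}$ is PSD.
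\end{itemize}
Part (i) of the next lemma is the result of \cite{source,distr} for symmetric matrices. We include it because it takes only a few more lines.

\begin{lemma}\label{lem:kernel}
Let $C$ be symmetric.
\begin{enumerate}
\item[(i)] If $L=L_2$ and $C$ is CPD or CND, then $f$ is convex.
\item[(ii)] If $L=D_\beta$ with $\beta<2$, and $C$ is CND with positive entries, then $f$ is convex.
\item[(iii)] If $L=D_\beta$ with $\beta\ge2$, and $C$ is PSD with positive entries, then $f$ is edge-convex.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T^0,T^1$ be plans with positive entries, and let $T$ be their midpoint. Let $V$ be the $N\times2n$ matrix with columns $p^0_1,\dots,p^0_n,p^1_1,\dots,p^1_n$. Put $G=V^\top CV$ and $\sigma=(q^0,-q^1)\in\R^{2n}$. Then $V^\top\one=\one$, $\one^\top\sigma=0$ and $V\sigma=h-h=0$. In particular,
\begin{equation}\label{eq:affine}
\sigma^\top\psi[G]\sigma=0\quad\text{for every affine function }\psi .
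\end{equation}
The block averages of $T$ are the convex combinations
\[
B_{kl}=\sum_{a,b\in\{0,1\}}\frac{q_k^aq_l^b}{4q_kq_l}\,(p_k^a)^\top Cp_l^b .
\]
By Jensen's inequality,
\[
f(T)\le\frac14\sum_{a,b}\sum_{k,l}q_k^aq_l^b\,\phi\big((p_k^a)^\top Cp_l^b\big)
=\frac{f(T^0)+f(T^1)}2-\frac14\,\sigma^\top\phi[G]\sigma .
\]
A continuous midpoint convex function is convex, so it suffices to show that $\sigma^\top\phi[G]\sigma\ge0$.

(i) The matrix $U=V\diag(\sigma)V^\top$ is symmetric and satisfies $U\one=0$. Thus $U=HUH$ with $H=I-J/N$. Choose the sign for which $R=\pm HCH$ is PSD. Then
\[
\sigma^\top\phi[G]\sigma=\Tr(UCUC)=\Tr(URUR)=\|R^{1/2}UR^{1/2}\|_F^2\ge0 .
\]

(ii) For $x>0$ we have $\int_0^\infty e^{-tx}t^{1-\beta}dt=\Gamma(2-\beta)x^{\beta-2}$. Integrating twice from $1$ to $x$ shows that, up to an affine function,
\[
\phi(x)=\frac1{\Gamma(2-\beta)}\int_0^\infty\big(e^{-tx}-e^{-t}+te^{-t}(x-1)\big)\,t^{-1-\beta}\,dt .
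\]
The matrix $G$ is CND, because the columns of $V$ sum to one. By \eqref{eq:affine} and Schoenberg's theorem, each $t$ makes a nonnegative contribution to $\sigma^\top\phi[G]\sigma$.

(iii) Here we only need to consider plans $T^0,T^1$ that agree outside two columns $k$ and $l$. For $r\notin\{k,l\}$, the vector $p_r^0=p_r^1$ occurs twice in $V$, with opposite weights in $\sigma$. These contributions cancel. Hence $\sigma^\top\phi[G]\sigma$ is a value of the quadratic form of $\phi[G']$, where $G'$ is the $4\times4$ principal submatrix of $G$ indexed by $p_k^0,p_l^0,p_k^1,p_l^1$. This submatrix is PSD with positive entries. With $\phi(x)=x^\beta/(\beta(\beta-1))$, the FitzGerald-Horn theorem for $m=4$ shows that $\phi[G']$ is PSD.
\end{proof}

\paragraph{The KL loss with one positive eigenvalue.} A positive symmetric matrix with one positive eigenvalue can be diagonally rescaled to a CND matrix \cite[Chapter 4]{bapat}. We show that a suitable rescaling changes $f$ by a convex function.

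\begin{lemma}\label{lem:one}
Let $L=L_{\KL}$. If $C$ is symmetric, has positive entries and has at most one positive eigenvalue, then $f_C$ is convex.
\end{lemma}

\begin{proof}
Put $\mu=h^\top Ch>0$ and $D=\diag(Ch)/\mu$. Define $\widetilde C=D^{-1}CD^{-1}$ and $\widetilde h=Dh\in\Sigma_N^*$.

We claim that $\widetilde C$ is CND. Let $u\perp\one$ and $y=D^{-1}u$. Then $y^\top Ch=\mu\,\one^\top u=0$. If $u^\top\widetilde Cu=y^\top Cy$ were positive, $C$ would be positive definite on the plane spanned by $h$ and $y$. This contradicts the hypothesis.

For $T\in\U_n(h)$, let $\widetilde T=DT\in\U_n(\widetilde h)$, with column sums $\widetilde q_k$. The symmetric matrix $M=T^\top CT$ equals $\widetilde T^\top\widetilde C\widetilde T$. Its row sums are $T_k^\top Ch=\mu\widetilde q_k$. For plans with positive entries, it follows that
\[
f_C(T)=\sum_{k,l}M_{kl}\log\frac{M_{kl}}{q_kq_l}=f_{\widetilde C}(\widetilde T)+2\mu\sum_k\widetilde q_k\log\frac{\widetilde q_k}{q_k}.
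\]
Now $\widetilde T$, $\widetilde q$ and $q$ are linear in $T$. The first term is convex by Lemma~\ref{lem:kernel}(ii) with $\beta=1$. The second is convex because $(x,y)\mapsto x\log(x/y)$ is jointly convex.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
By Lemmas~\ref{lem:reduced} and~\ref{lem:round}, it is enough to prove that $f_C$ is edge-convex.

(a) Apply Lemma~\ref{lem:kernel}(i) to $S$, and then Lemma~\ref{lem:sym}.

(b) If $C$ has positive entries, apply Lemma~\ref{lem:key} or Lemma~\ref{lem:one} to $S$, and then Lemma~\ref{lem:sym}. The case $C=0$ is trivial. Otherwise, let $W=I+\varepsilon J$ with $\varepsilon>0$. The matrix $W^\top CW$ has positive entries, and its symmetric part $W^\top SW$ has the same inertia as $S$. So $f_{W^\top CW}$ is edge-convex. It converges pointwise to $f_C$ as $\varepsilon\to0$.

(c) The function $f_C$ for $L_{\BCE}$ is the sum of the functions $f_C$ and $f_{J-C}$ for $L_{\KL}$. The symmetric part of $J-C$ is $J-S$, which is CND and so has at most one positive eigenvalue. Part (b) applies to both summands.

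(d) The CND case follows from Lemma~\ref{lem:kernel}(i) and (ii). The PSD case follows from (b) if $\beta=1$, and from Lemma~\ref{lem:kernel}(iii) if $\beta\ge2$. For $1<\beta<2$, there is a constant $\gamma_\beta>0$ such that
\[
x^{\beta-2}=\gamma_\beta\int_0^\infty\frac{t^{\beta-2}}{x+t}\,dt\qquad(x>0).
\]
Every Bregman loss satisfies $L(c,y)=\int_c^y(x-c)\phi''(x)\,dx$. Tonelli's theorem then gives
\[
D_\beta(c,y)=\gamma_\beta\int_0^\infty L_{\KL}(c+t,y+t)\,t^{\beta-2}\,dt .
\]
Replacing $C$ by $C+tJ$ adds $t$ to $c$ and to each $B_{rs}$, and leaves $\dot B$ unchanged. By \eqref{eq:second}, the value of $\ddot f_C$ for $D_\beta$ is therefore $\gamma_\beta\int_0^\infty\ddot f_{C+tJ}\,t^{\beta-2}dt$, with the integrand computed for $L_{\KL}$. Since $C+tJ$ is PSD, the integrand is nonnegative by Lemma~\ref{lem:key}.
\end{proof}

\section{Necessity of the Assumptions}\label{app:sharp}

All our counterexamples have three samples and two prototypes. One sample is light, and it pays to split it between the two heavy ones. For entries in the interior of the domain, put
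\[
A=\begin{pmatrix}c&a_1&a_2\\ a_1&b_1&\rho\\ a_2&\rho&b_2\end{pmatrix}
\]
and
\[
\Delta=L(c,b_1)+L(c,b_2)-2L(c,\rho)-2\sum_{r=1}^2\phi''(b_r)(a_r-b_r)^2-\phi''(\rho)(a_1-a_2)^2 .
\]

\begin{lemma}\label{lem:test}
Assume that $\rho\ne b_1$.
\begin{enumerate}
\item[(i)] If $a_1=a_2$, $b_1=b_2$ and $\Delta>0$, then $A$ is not $L$-tight.
\item[(ii)] Fix $c,b_1,b_2,\rho$. Suppose that $\Delta>0$ for all $(a_1,a_2)$ on the segment from $(b_1,\rho)$ to $(\rho,b_2)$. Then $A$ is not $L$-tight for some point of this segment.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $n=2$ and the weights $(\varepsilon,1,1)$. Normalizing them only multiplies $\F$ by a positive constant, so we leave them unnormalized. For $0\le t\le\varepsilon$, let
\[
T(t)=\begin{pmatrix}t&\varepsilon-t\\1&0\\0&1\end{pmatrix},\qquad \Psi(t)=\F(T(t)).
\]
As $\varepsilon\to0$, we have $q_1,q_2\to1$, $p_1\to e_2$ and $p_2\to e_3$. Lemmas~\ref{lem:reduced} and~\ref{lem:derivatives} give
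\[
\Psi\to0,\qquad
\Psi'\to2\big[L(a_1,b_1)+L(a_2,\rho)-L(a_1,\rho)-L(a_2,b_2)\big],\qquad
\Psi''\to2\Delta .
\]
The convergence is uniform in $t\in[0,\varepsilon]$, and in case (ii) it is also uniform on the segment.

A hard plan that puts both heavy samples in one cluster costs at least
\[
\min_y\big(L(b_1,y)+L(\rho,y)\big)=\phi(b_1)+\phi(\rho)-2\phi\Big(\frac{b_1+\rho}2\Big)>0 .
\]
This bound does not depend on $\varepsilon$. Up to relabeling, the remaining hard plans are $T(0)$ and $T(\varepsilon)$. For small $\varepsilon$, the best hard value is thus $\min\{\Psi(0),\Psi(\varepsilon)\}$, and $\Psi$ is strictly convex. If $\Psi(0)=\Psi(\varepsilon)$, then $T(\varepsilon/2)$ is strictly better than every hard plan.

In case (i), this equality holds by symmetry. In case (ii), the limit of $\Psi'$ is negative at $(a_1,a_2)=(b_1,\rho)$ and positive at $(a_1,a_2)=(\rho,b_2)$. For a fixed small $\varepsilon$, the difference $\Psi(\varepsilon)-\Psi(0)$ therefore changes sign along the segment. It is continuous, so it vanishes at some point.
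\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:matrices}}]
The operations in (a) preserve the CPD property and the CND property. The operation in (b) cannot increase the number of positive eigenvalues or the number of negative ones. So both ``only if'' statements follow from Theorem~\ref{thm:main}.

For the converses, let $\xi=(0,1,-1)^\top$, $\zeta=(2,0,0)^\top$ and
\[
A_0=\xi\xi^\top-\zeta\zeta^\top=\begin{pmatrix}-4&0&0\\0&1&-1\\0&-1&1\end{pmatrix}.
\]
For $L_2$ we find $\Delta=25+25-18-8=24$. By Lemma~\ref{lem:test}(i), $A_0$ is not $L_2$-tight.

(a) Suppose that $C$ is neither CPD nor CND. Then there are $u,v\perp\one$ with
\begin{equation}\label{eq:uv}
u^\top Cu=1,\qquad v^\top Cv=-1,\qquad u^\top Cv=0 .
\end{equation}
The matrix $R=u\xi^\top+v\zeta^\top$ satisfies $R^\top CR=A_0$. For small $\eta>0$, the matrix $W=\frac1N\one_N\one_3^\top+\eta R$ is positive and its columns sum to one. Expanding $W^\top CW$ shows that $W^\top CW+z\one^\top+\one z^\top=\eta^2A_0$ for a suitable $z$. This matrix is not $L_2$-tight.

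(b) Suppose that $C$ has at least two positive eigenvalues and a negative one. Let $p=\one/\sqrt{\one^\top C\one}$, so that $p^\top Cp=1$. By Sylvester's law of inertia, $C$ is indefinite on the hyperplane $\{y:y^\top Cp=0\}$. Choose $u,v$ in this hyperplane satisfying \eqref{eq:uv}, and define $R$ as before. For small $\eta>0$, the matrix $W=p\one_3^\top+\eta R$ is positive, and
\[
W^\top CW=J+\eta^2A_0 .
\]
We have $(1+x)\log(1+x)=x+x^2/2+O(|x|^3)$, and linear terms cancel in \eqref{eq:reduced}. Indicating the loss and the matrix by subscripts, we obtain
\[
\F_{L_{\KL},\,J+\eta^2A_0}(T)=\tfrac12\eta^4\,\F_{L_2,\,A_0}(T)+O(\eta^6),
\]
uniformly in $T$. For some $h$ and $n=2$, one plan is strictly better than all hard plans for $(L_2,A_0)$. The same is then true for $(L_{\KL},W^\top CW)$ when $\eta$ is small.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:beta}}]
The positive statements are contained in Theorem~\ref{thm:main}(d).

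For the counterexamples in (a) and (c), we use Lemma~\ref{lem:test}(ii). Let $A'$ be the lower right $2\times2$ block of $A$. The points of the segment are $(a_1,a_2)^\top=A'w$, where $w$ is a probability vector. For these points,
\[
A=\begin{pmatrix}w&I_2\end{pmatrix}^{\!\top}A'\begin{pmatrix}w&I_2\end{pmatrix}+(c-w^\top A'w)\,e_1e_1^\top .
\]
Take $c$ at least as large as every entry of $A'$. Then $A$ is PSD if $A'$ is PSD, and $A$ is CPD if $A'$ is CPD. Moreover, as $c\to\infty$,
\[
\Delta=-c\,\big(\phi'(b_1)+\phi'(b_2)-2\phi'(\rho)\big)+O(1),
\]
uniformly in $w$. It remains to choose $A'$ with $\phi'(b_1)+\phi'(b_2)-2\phi'(\rho)<0$.

For $\beta<1$, take $(b_1,\rho,b_2)=(1,2,4)$, so that $A'$ is PSD. With $\phi'(x)=x^{\beta-1}/(\beta-1)$, the expression equals $(1-2^{\beta-1})^2/(\beta-1)<0$. This proves (a).

For $\beta<2$, take $(b_1,\rho,b_2)=(1,2,3)$, so that $A'$ is CPD. The expression is negative because $\phi'$ is strictly concave. This proves (c).

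For (b), let $\beta>2$ and $0<\delta<1$. The matrix $A=J-(1-\delta)\diag(0,1,1)$ is CND with positive entries. As $\delta\to0$,
\[
\Delta=2\int_\delta^1(1-x)x^{\beta-2}dx-4\delta^{\beta-2}(1-\delta)^2\ \longrightarrow\ \frac2{\beta(\beta-1)}>0 .
\]
Lemma~\ref{lem:test}(i) applies for small $\delta$.
\end{proof}

\section{Proofs for Section~\ref{sec:consequences}}

\begin{proof}[Proof of Proposition~\ref{prop:pca}]
Let $S=(C+C^\top)/2$ and $\omega=\sum_{i,j}h_ih_jC_{ij}^2$. Given $T$, discard its zero columns and the corresponding rows of $Z$, which do not affect the objective. Put $D=\diag(q)$, $V=S^{1/2}TD^{-1/2}$ and $Y=D^{1/2}Z$. Since $ZZ^\top$ is symmetric,
\[
\E_{L_2}(C,ZZ^\top,T)=\omega+\|YY^\top\|_F^2-2\langle V^\top V,YY^\top\rangle .
\]
By the Eckart-Young theorem, the minimum over $Y$ is attained. It equals $\omega$ minus the sum of the squares of the $d$ largest eigenvalues of $V^\top V$, padded with zeros if necessary. The matrix $VV^\top$ has the same nonzero eigenvalues. Applying the same theorem to $VV^\top$ gives
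\[
\min_Z\E_{L_2}(C,ZZ^\top,T)=\omega+\min_{R\in\R^{N\times d}}\Big\{\|RR^\top\|_F^2-2\sum_{k:\,q_k>0}\frac{\|R^\top S^{1/2}T_k\|^2}{q_k}\Big\}.
\]
Each quotient, extended by $0$ at $T_k=0$, is convex in $T_k\in\R_+^N$. The right side is thus a minimum of concave functions of $T$, and so it is concave. Lemma~\ref{lem:round} provides a hard minimizer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mi}]
Let $h$ be the common law of $X$ and $X'$, and discard the states of probability zero. Put $C_{ij}=P_{ij}/(h_ih_j)$ and $T=\diag(h)K$. The joint law of $(Y,Y')$ is $K^\top PK=T^\top CT$, and both its marginals equal $q$. Hence $I(Y;Y')=f_C(T)$ for the KL loss. The symmetric part of $C$ has the same inertia as $P+P^\top$, so Theorem~\ref{thm:main}(b) applies. Hard plans correspond to deterministic $K$.

It remains to check the three examples. Gram matrices are PSD. Euclidean distance matrices are CND \cite{bcr}, so $(e^{-\sigma\|x_i-x_j\|})_{ij}$ is PSD by Schoenberg's theorem. For the Markov chain, $P_{ii}\ge h_i/2$ gives
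\[
\sum_{j\ne i}(P_{ij}+P_{ji})=2(h_i-P_{ii})\le2P_{ii}.
\]
So $P+P^\top$ is diagonally dominant with nonnegative diagonal, and hence PSD.
\end{proof}

\end{document}
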